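# Minimax regret for multi-armed bandits with β-spread rewards and anonymous feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study bandits in which each reward is paid in parts over later rounds and satisfies the β-spread property: the $k$-th group of $\phi$ rounds after a pull pays at most $B(k)$, for a known distribution $B$. The rewards are otherwise adversarial, and the agent sees only the total paid in each round. For every finite spread and all horizons above an explicit threshold, we determine the minimax regret up to universal constants. With $K$ arms and $T$ rounds it is

$$\min_{S}\Big\{\sqrt{\phi|S|KT}+T\sum_{k\notin S}B(k)\Big\}+\sqrt{\phi T\ln K}\,\sum_k B(k)\sqrt k ,$$

where $S$ ranges over sets of groups. The number of arms therefore multiplies the *number* of groups that matter, wherever they lie. Delay is only additive, and it is measured by the half moment of the spread rather than by its mean or maximum. For unimodal spreads, including infinite ones, we obtain the rate at every horizon. An efficient algorithm, `TP-PROBE`, attains it.

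## 1 Introduction

In a multi-armed bandit (MAB), an agent repeatedly pulls one of $K$ arms and competes with the best single arm over $T$ rounds. When a reward arrives in instalments, the problem is a MAB with temporally-partitioned rewards (TP-MAB) [15]. Van den Broek et al. [16] describe the instalments by the β-spread property. The rounds after a pull are cut into groups of length $\phi$, and a probability mass function $B$ caps the share of each group. They ask for the exact effect of $B$ on regret, and what happens when the spread is infinite.

Their analysis assumes that rewards are stationary, that groups are independent, and that each payment names the pull that caused it. We keep the β-spread property and drop these three assumptions.

As an example, suppose that a subscription service picks one promotion each day and sees only its daily revenue. A promotion pays on the next day and on each of the twelve monthly billing dates that follow. The known regret bound for such feedback is $O(\sqrt{\tau_{\max}KT})$, where $\tau_{\max}$ is the longest delay [4]. The algorithm behind it repeats a promotion until all older effects have expired, which here takes more than a year. We show that the factor multiplying $KT$ should be the thirteen payment dates, rather than the number of days in a year. The same holds if the dates are spaced irregularly.

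The main contribution is a formula for the minimax regret as a function of the spread (Theorem 4.2). It has two terms.

* The **cost of anonymity** depends on the values $B(k)$ but not on their order.
* The **cost of delay** grows with $K$ only as $\sqrt{\ln K}$. It is governed by $(\mathbb E\sqrt Y)^2$ for $Y\sim B$, which can be arbitrarily smaller than $\mathbb E[Y]$.

## 2 Background and Related Work

Romano et al. [15] introduced the stochastic TP-MAB with a uniform spread, which they call α-smoothness. For general $B$, the upper bound of [16] depends on the index of coincidence $\sum_kB(k)^2$ and on $\mathbb E[Y]$. We use the definition from [16], but none of its theorems.

Feedback is *anonymous* when only the sum of the payments in a round is seen. The stochastic case is studied in [9, 14, 17]. The closest work to ours is by Cesa-Bianchi et al. [4], who let an oblivious adversary split each loss arbitrarily over $\tau_{\max}$ rounds. They prove regret $O(\sqrt{\tau_{\max}KT})$ and a lower bound that matches up to a logarithmic factor. Their model is the case of a single group. Wang et al. [17] obtain regret of order $T^{2/3}$ when $\tau_{\max}$ is unknown and the split is adaptive.

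With attributed feedback and a fixed delay $d$, the rate is $\sqrt{KT}+\sqrt{dT\ln K}$ [5, 19]. Bar-On and Mansour [1] allow attributed observations that improve over time. Under β-spread, their bounds contain a term of order $\sqrt{\phi T\,\mathbb E[Y]}$, and they ask whether such bounds can be improved when the missing amounts are small. The second example in Section 4 gives such an improvement, even without attribution.

Several of our ingredients have precedents.

* The hybrid regularizer is from Zimmert and Seldin [19], and interleaved copies of a learner are from Weinberger and Ordentlich [18].
* Our probes resemble the conflict graph design [10] for network experiments, in which random units request a treatment for their neighbourhoods. As in [6], additivity makes partly fulfilled requests useful.
* Our short-term update is a weighted form of the linear reinforcement rule of Cross [7]. Profiting from trends on several time scales appears in [11].
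* Hiding a good arm under correlated Gaussian noise follows [8]. Labelling arms by sign vectors over epochs is standard [2].

## 3 Problem Formulation

Let $K\ge2$, $T\ge1$ and $\phi\ge1$ be integers. Let $B$ be a probability mass function on $\{1,\dots,\alpha\}$, where $\alpha=\infty$ is allowed, and set $B(k)=0$ at all other integers. Write $Y\sim B$, $\tau_{\max}=\alpha\phi$ and $B(S^c)=\sum_{k\notin S}B(k)$. We call $B$ *unimodal* if $\{k:B(k)>\theta\}$ is an interval for every $\theta>0$.

Before play, an adversary fixes vectors $x_{u,t}\in[0,\infty)^K$ for $1\le u\le T$ and $t>u$. The entry $x_{u,t}(i)$ is the amount that a pull of arm $i$ in round $u$ pays at the start of round $t$. For other pairs $(u,t)$ we set $x_{u,t}=0$.

**Definition 3.1 (β-spread [16]).** The rewards have spread $B$ if, for all $u$, $i$ and $k\ge1$,
$$\sum_{t=u+(k-1)\phi+1}^{u+k\phi}x_{u,t}(i)\le B(k).$$

In round $t$, the agent observes the single number
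$$y_t=\sum_{u<t}x_{u,t}(I_u)$$
and then pulls an arm $I_t$. It knows $K$, $T$, $\phi$ and $B$. With cumulative rewards $r_u=\sum_tx_{u,t}\in[0,1]^K$, its regret is
$$\mathcal R_T=\max_i\sum_{u=1}^Tr_u(i)-\mathbb E\sum_{u=1}^Tr_u(I_u).$$
The minimax regret $\mathcal R_T^*$ is the infimum over randomized agents of the supremum of $\mathcal R_T$ over rewards with spread $B$.

Throughout, $c$ and $C$ are positive universal constants that may change from line to line. We write $e_i$ for a unit vector and $\Delta_K$ for the probability simplex.

## 4 Solution approach: separating anonymity from delay

**Definition 4.1.** The costs of anonymity and of delay are
$$\mathcal A=\min_{S\text{ finite}}\Big\{\sqrt{\phi|S|KT}+T\,B(S^c)\Big\},\qquad \mathcal D=\mathbb E\min\Big\{T,\sqrt{\phi YT\ln K}\Big\}.$$
The set $S$ may be empty, so both costs are at most $T$.

**Theorem 4.2.** *Suppose that either (a) $T\ge K\alpha\tau_{\max}$ and $B$ is arbitrary, or (b) $B$ is unimodal and $T$ is arbitrary. Then*
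$$c\,(\mathcal A+\mathcal D)\le\mathcal R_T^*\le C\,(\mathcal A+\mathcal D).$$

In case (a), $\mathcal D=\mathbb E[\sqrt Y]\sqrt{\phi T\ln K}$. In particular, if $B$ has $s$ nonzero values, then for all large $T$,
$$\mathcal R_T^*=\Theta\Big(\sqrt{\phi sKT}+\mathbb E[\sqrt Y]\sqrt{\phi T\ln K}\Big).$$
For $\alpha=1$ the rate is $\min\{T,\sqrt{\phi KT}\}$, which is the rate of [4] without the logarithmic gap. The following examples have $\phi=1$.

| Spread | Horizons | Order of $\mathcal R_T^*$ |
|---|---|---|
| Uniform on any $s$ lags | $T\ge K\alpha^2$ | $\sqrt{sKT}+\mathbb E[\sqrt Y]\sqrt{T\ln K}$ |
| Mass $1-p$ at lag $1$, mass $p$ at lag $d$ | $T\ge Kd^2$ | $\sqrt{KT}+p\sqrt{dT\ln K}$ |
| Uniform on $\{d+1,\dots,d+s\}$ | all $T$ | $\min\{T,\sqrt{sKT}+\sqrt{dT\ln K}\}$ |
| $B(k)=2^{-k}$ | $T\ge2K$ | $\sqrt{KT\ln(T/K)}$ |

In the second row, take $K=2$ and $p=d^{-1/2}$. The rate is $\sqrt T$, whereas [4] gives $d^{1/2}\sqrt T$ and the attributed-feedback bound of [1] gives $d^{1/4}\sqrt T$.

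The index of coincidence also changes its role. By (4) below,
$$\mathcal A\ge\min\Big\{T,\sqrt{\phi KT\big/\textstyle\sum_kB(k)^2}\Big\}.$$
A small index improves the bound of [16], but here it forces large regret.

The lower half of Theorem 4.2 comes from the following result.

**Theorem 4.3.** *For all $B$, $\phi$, $K$ and $T$,*
$$\mathcal R_T^*\ge c\Big(\mathcal D+\min\big\{\mathcal A,(\phi K)^{1/4}T^{3/4}\big\}\Big).$$
*If $B$ is unimodal, then $\mathcal R_T^*\ge c(\mathcal D+\mathcal A)$.*

### 4.1 Anonymous β-spread regret lower bound

*Proof.* If $T<\phi$, every payment can be postponed beyond round $T$. Giving reward $1$ to one uniformly random arm and $0$ to the others then forces regret at least $T/2$. So assume $T\ge\phi$.

Cut time into *slots* of $\phi$ rounds. The first $n=\lfloor T/\phi\rfloor\ge T/(2\phi)$ slots are complete, and we give later pulls no reward. For every pull in slot $u$, its $k$-th group contains the first round of slot $u+k$. Let the group pay only in that round, and use the same rewards for all rounds of a slot.

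This gives the *slot game*. In slot $t\le n$, the agent sees $y_t=\sum_{u<t}\langle a_u,x_{u,t}\rangle$ and chooses pull frequencies $a_t\in\Delta_K$. The constraint is $0\le x_{u,t}(i)\le B(t-u)$. If $V$ is the minimax regret of this game, then $\mathcal R_T^*\ge\phi V$. To bound $V$, we may draw the rewards at random before play. Below, $(\zeta_u)_{u\in\mathbb Z}$ are independent standard Gaussians.

#### Step 1: the cost of delay

Let $L=\min\{n,\lfloor\log_2K\rfloor\}$. Form $L$ consecutive epochs of $\ell=\lfloor n/L\rfloor$ slots, and give leftover slots no reward. Label the arms by vectors $\sigma(i)\in\{-1,1\}^L$ so that every vector is used. If slot $u$ lies in epoch $j$, whose last slot is $t_j$, set
$$x_{u,u+k}(i)=\frac{B(k)}2\Big(1+\sigma_j(i)\operatorname{sign}\big(\zeta_u+\dots+\zeta_{\min\{u+k-1,\,t_j\}}\big)\Big).$$
The feedback up to slot $u$ does not involve $\zeta_u,\zeta_{u+1},\dots$. Hence the agent earns $1/2$ in expectation in each slot of an epoch.

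Compare with an arm whose $j$-th label is the sign of the sum of the $\zeta_u$ over epoch $j$, for every $j$. For centred jointly Gaussian variables with correlation $r\ge0$, the product of their signs has mean $\frac2\pi\arcsin r\ge\frac2\pi r$. For at least half the slots of each epoch, the relevant correlation satisfies $r^2\ge\min\{k/\ell,1/2\}$. Therefore
$$V\ge\frac{L\ell}{2\pi}\,\mathbb E\sqrt{\min\{Y/\ell,1/2\}}\ge c\,\mathbb E\min\big\{n,\sqrt{Yn\ln K}\big\}.\tag{1}$$
It follows that $\mathcal R_T^*\ge c\mathcal D$.

#### Step 2: hiding a part of the spread

For integers $m,j\ge1$, let $B_m(j)=m\min\{B(k):|k-jm|<m\}$. Then $B_1=B$ and $\|B_m\|_1\le1$. We claim that, for every sequence $h$,
$$0\le h\le B_m\ \text{ and }\ \max\{\|h\|_2^2,\|h\|_1^4\}\le\frac{Km}n\quad\Longrightarrow\quad V\ge cn\|h\|_1.\tag{2}$$

Write $\varepsilon=\|h\|_1$ and $v=\|h\|_2$, assume $\varepsilon>0$, and put $h(0)=0$. We may assume $\mathbb P(Y\le n/2)\ge1/2$, since otherwise (1) gives $V\ge cn$.

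*The rewards.* Group the slots into blocks of length $m$. For block $b$, define the standard Gaussian
$$w_b=v^{-1}\sum_{j\ge1}h(j)\zeta_{b-j}.$$
Let $\nu_b$ be further independent variables with density $\cos^2(\pi x/2)$ on $[-1,1]$. Put $F_t=\mathbb P(Y<t)$ and $\delta=1/24$. Given an arm $i^*$, a slot $u$ in block $b$ and a slot $t>u$ in block $b'$, set
$$x_{u,t}(i)=B(t-u)\Big(\frac12+\frac{\tanh w_{b'}+\nu_{b'}}8\Big)+\mathbf 1\{i=i^*\}\,\frac{\delta F_t\,h(b'-b)}{8m}\operatorname{sech}^2w_{b'}.$$
This lies in $[0,B(t-u)]$, because $h(b'-b)/m\le B(t-u)$. Let $\mathbb P_{i^*}$ denote the resulting law, and let $\mathbb P_0$ denote the law when the second term is removed.

*The feedback.* Let $\bar a_b$ be $1/m$ times the sum of $a_u(i^*)$ over the slots $u\le n$ of block $b$, with $\bar a_b=0$ for $b\le0$. Put $z_b=\delta\sum_jh(j)\bar a_{b-j}$. Under $\mathbb P_{i^*}$, for $t$ in block $b$,
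$$y_t=F_t\Big(\tfrac12+\tfrac18\big(\tanh w_b+z_b\operatorname{sech}^2w_b+\nu_b\big)\Big).$$
Define $\zeta_b'=\zeta_b+\delta v\bar a_b$ and $\nu_b'=\nu_b+\varrho_b$, where
$$\varrho_b=\tanh w_b+z_b\operatorname{sech}^2w_b-\tanh(w_b+z_b).$$
Taylor's theorem gives $|\varrho_b|\le z_b^2/2$. Since $w_b+z_b=v^{-1}\sum_jh(j)\zeta'_{b-j}$, we obtain
$$y_t=F_t\Big(\tfrac12+\tfrac18\tanh\Big(v^{-1}\sum_{j\ge1}h(j)\zeta'_{b-j}\Big)+\tfrac18\nu_b'\Big).$$
The same formula holds under $\mathbb P_0$ with $\zeta'=\zeta$ and $\nu'=\nu$.

Under both laws, the play is thus the same function of the agent's random seed, of $(\zeta_b)_{b\le0}$, and of the sequence $\nu_1',\zeta_1',\nu_2',\zeta_2',\dots$ up to block $\lceil n/m\rceil$. Under $\mathbb P_{i^*}$, each term of this sequence is fresh noise plus a shift determined by what precedes it.

*Change of measure.* Define the Hellinger defect of two densities by $1-\int\sqrt{pq}$. Shifting a density $f$ by $z$ gives defect at most $\frac{z^2}2\int((\sqrt f)')^2$. This bound is $z^2/8$ for $\zeta_b$ and $\pi^2z^2/8$ for $\nu_b$. Jensen's inequality and $\bar a_b\le1$ give $\sum_bz_b^4\le\delta^4\varepsilon^4\sum_b\bar a_b$. So the conditional defects sum to at most
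$$\Big(\frac{\delta^2v^2}8+\frac{\pi^2\delta^4\varepsilon^4}{32}\Big)\sum_b\bar a_b\le\frac{\delta^2K}n\sum_ua_u(i^*).\tag{3}$$

Let $n'=\lceil n/2\rceil$, and let $E_i$ be the event that
$$\sum_ua_u(i)\le\frac{4n}K\qquad\text{and}\qquad\sum_{u>n/2}a_u(i)\le\frac{n'}2.$$
At most $K/4$ arms violate the first inequality, and at most one violates the second. We can therefore choose $i^*$ with $\mathbb P_0(E_{i^*})\ge1/4$. On this event (3) is at most $4\delta^2$, so Lemma A.1 gives
$$\mathbb P_{i^*}(E_{i^*})\ge\tfrac14-\sqrt8\,\delta\ge\tfrac18.$$

*The regret.* Arm $i^*$ is at least as good as every other arm in every slot. If $u>n/2$ lies in block $b$, then $F_t\ge1/2$ for all $t>u$. The advantage of $i^*$ in slot $u$ is then at least
$$\frac\delta{16}\sum_jh(j)\operatorname{sech}^2w_{b+j}\ge c\,\varepsilon(1-\chi_u),\qquad\chi_u=\sum_j\frac{h(j)}\varepsilon\mathbf 1\{|w_{b+j}|>3\}.$$
Since $\mathbb E\chi_u\le0.003$, the expected regret is at least
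$$c\,\varepsilon\,\mathbb E_{i^*}\sum_{u>n/2}\big(1-a_u(i^*)-\chi_u\big)\ge c\,\varepsilon\,n'\big(\tfrac1{16}-0.003\big).$$
This proves (2).

#### Final step: choosing the hidden part

For $\omega>0$, let $\mathsf a(\omega)=\min_S\{\omega\sqrt{|S|}+B(S^c)\}$. We use a standard interpolation estimate between $\ell_1$ and $\ell_2$ (compare [13]):
$$\tfrac12\mathsf a(\omega)\le\max\big\{\|h\|_1:0\le h\le B,\ \|h\|_2\le\omega\big\}\le\mathsf a(\omega).\tag{4}$$
The right inequality is Cauchy–Schwarz on $S$. For the left one, take $h=B$ if $\|B\|_2\le\omega$. Otherwise choose $\theta$ so that $h=\min\{B,\theta\}$ has $\|h\|_2=\omega$, and let $S=\{B>\theta\}$. Then $\|h\|_1=\theta|S|+B(S^c)$ and $\omega^2|S|\le\theta|S|\,\|h\|_1\le\|h\|_1^2$. Hence $\mathsf a(\omega)\le2\|h\|_1$.

Now fix $\omega=\sqrt{K/n}$ and $\mathsf a=\mathsf a(\omega)$, so that $\mathsf a\ge\mathcal A/T$. Take $h$ from (4) and scale it down, if necessary, until $\|h\|_1\le\sqrt\omega$. Then (2) with $m=1$ gives $V\ge cn\min\{\mathsf a,\sqrt\omega\}$. Together with Step 1, this proves the first claim.

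Suppose that $B$ is unimodal, and let $G(s)=\min_{|S|\le s}B(S^c)$. Let $\ell(\theta)$ be the size of the interval $\{B>\theta\}$. After removing $m-1$ points from each end, this interval still contains at least $(\ell(\theta)-3m+3)/m$ multiples of $m$. Therefore
$$\|B_m\|_1\ge\int_0^\infty\big(\ell(\theta)-3m+3\big)_+\,d\theta=G(3m-3).$$
Choose $m=\lceil\mathsf a^2/(12\omega^2)\rceil$. Then $\omega\sqrt{3m-3}\le\mathsf a/2$, so the definition of $\mathsf a$ gives $G(3m-3)\ge\mathsf a/2$. Let $h$ be the multiple of $B_m$ with $\|h\|_1=\mathsf a/4$. Both $\|h\|_2^2$ and $\|h\|_1^4$ are at most $\mathsf a^2/16\le\omega^2m$. By (2), $V\ge cn\,\mathsf a$, and so $\mathcal R_T^*\ge c\mathcal A$. ∎

## 5 Algorithm for the anonymous β-spread setting

The algorithm takes a nonempty finite set $S$ of groups whose rewards it will learn. Write
$$s=|S|,\qquad d=\max S,\qquad M=\mathbb E\sqrt{\min\{Y,d\}}.$$
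We describe it for $\phi=1$, where $0\le x_{u,t}(i)\le B(t-u)$ and hence $y_t\in[0,1]$. For general $\phi$, it is run on slots, as explained at the end of Section 5.2.

### 5.1 TP-PROBE

Time is cut into batches $U_b=\{(b-1)d+1,\dots,bd\}$. Each batch has a base distribution $q_b$ and a set of *probes*. A probe consists of a time $t$ and an arm $\xi$, and it changes the play in two ways.

Before time $t$, the probe *claims* the rounds $u$ of its batch with $t-u\in S$. It *owns* those that no other probe of the batch claims, and it tilts them towards $\xi$. This makes $y_t$ informative about $\xi$.

From time $t$ on, the probe reinforces $\xi$ in proportion to $y_t$. This earns a profit whenever the rewards have a trend, and the profit pays for updating $q_b$ only rarely.

The reinforcement kernel is $g(m)=0$ for $m<0$, and
$$g(m)=1+\sum_{k\in S}\mu_k\Big(1-\frac mk\Big)_+\quad(m\ge0),\qquad\text{where }\ \mu_k=\frac{B(k)\sqrt k}M.$$
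Since $\sum_{k\in S}\mu_k\le1$, the kernel is nonincreasing on $m\ge0$, with values in $[1,2]$ there. The other parameters are
$$J=\Big\lceil\frac ds\Big\rceil,\qquad\rho=\frac J{2d},\qquad\kappa=\Big(1-\frac s{2d}\Big)^{J-1},$$
$$\eta=\min\Big\{\frac1{128d},\frac1M\sqrt{\frac{\ln K}T}\Big\},\qquad\gamma=\frac1{\sqrt{sT}},\qquad\lambda=\frac{4\eta}{\kappa\rho}.$$
They satisfy
$$\kappa\ge\frac12,\qquad\frac1{2s}\le\rho\le\frac1s,\qquad\lambda\le\frac1{8J}.\tag{5}$$
The regularizer is $\Phi(q)=\frac2\eta\sum_iq(i)\ln q(i)-\frac2\gamma\sum_i\sqrt{q(i)}$.

**Algorithm 1 (`TP-PROBE`).** For each batch $b=1,2,\dots$:

1. Compute
$$q_b=\arg\min_{q\in\Delta_K}\Big\{\Phi(q)+\sum_{b'<b,\ b'\equiv b\ (\mathrm{mod}\ 3)}\langle q,\hat L_{b'}\rangle\Big\}.$$
2. For $j=1,\dots,J$, independently draw a time $t_j$ uniformly from $U_b\cup U_{b+1}$ and an arm $\xi_j\sim q_b$. Let $o_{j,u}=1$ if probe $j$ owns round $u$, and $o_{j,u}=0$ otherwise.
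3. In each round $u\in U_b$, draw $I_u$ from
$$\pi_u=q_b+\sum_{j=1}^J\Big(\tfrac12o_{j,u}+\lambda\,g(u-t_j)\,y_{t_j}\Big)(e_{\xi_j}-q_b).$$
4. Once batch $b+1$ has ended, set
$$\hat L_b(i)=\frac2{\kappa\rho\,q_b(i)}\sum_{j=1}^J\mathbf 1\{\xi_j=i\}(1-y_{t_j}).$$

Step 3 uses $y_{t_j}$ only when $t_j\le u$. Its coefficients are nonnegative and sum to at most $\frac12+2\lambda J<1$, so $\pi_u$ is a distribution. The only optimization is one convex program over $\Delta_K$ per batch, and its solution has positive coordinates.

**Theorem 5.1.** *For all $B$, $\phi$, $K$, $T$ and every nonempty finite $S$, the regret of `TP-PROBE` satisfies*
$$\mathcal R_T\le C\Big(\sqrt{\phi sKT}+T\,B(S^c)+\mathcal D+\phi d\ln K\Big).$$

Before proving this, we deduce the main theorem.

*Proof of Theorem 4.2.* In case (a), $\mathcal A\le\sqrt{\phi\alpha KT}\le(\phi K)^{1/4}T^{3/4}$. So Theorem 4.3 gives the lower bound in both cases.

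For the upper bound, we may assume $\mathcal A+\mathcal D<T/2$, because regret never exceeds $T$. Let $S$ attain $\mathcal A$. Then $S$ is nonempty, $B(S^c)<1/2$ and $\phi sK\le T$. It remains to absorb the term $\phi d\ln K$.

In case (a), $\phi d\ln K\le\phi\alpha K\le\sqrt{\phi KT}\le\mathcal A$.

In case (b), $S$ consists of $s$ largest values of $B$, so it can be chosen to be an interval $\{k_0,\dots,k_0+s-1\}$. Then $\mathcal D\ge\frac12\min\{T,\sqrt{\phi k_0T\ln K}\}$. As $\mathcal D<T/2$, this gives $\phi k_0\ln K\le2\mathcal D$. Also $\phi s\ln K\le\phi sK\le\mathcal A$. Hence $\phi d\ln K\le\mathcal A+2\mathcal D$. ∎

### 5.2 Anonymous β-spread regret upper bound

The proof of Theorem 5.1 has three parts.

1. The probes estimate reward differences without bias, and with variance linear in $s$.
2. Reinforcement earns a profit proportional to the variance, across arms, of the batch reward.
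3. This profit cancels the matching term in the regret of the base distributions.

Until the last paragraph, we take $\phi=1$. For the analysis, we continue the run beyond round $T$ with pulls that pay nothing.

#### 5.2.1 Preliminaries

Fix a batch $b$ and condition on all probes and pulls of earlier batches. Write $\mathbb E_b$ and $\operatorname{Var}_b$ for the conditional moments, and let $q=q_b$. Define
$$\bar r_u=\mathbf 1\{u\in U_b\}\sum_{k\in S}x_{u,u+k},\qquad\tilde r_t=\sum_{u\in U_b:\ t-u\in S}x_{u,t},\qquad R_b=\sum_u\bar r_u=\sum_t\tilde r_t.$$
Thus $\bar r$ and $\tilde r$ arrange the same payments by pull time and by arrival time. Let $H=\operatorname{diag}(q)-qq^\top$ and $\langle x,x'\rangle_q=x^\top Hx'$. This form is the covariance under $q$. It is positive semidefinite, and $\|x_{u,u+k}\|_q\le B(k)$.

Observations affect later pulls, which affect later observations. The point of step 3 is that this feedback loop is exactly linear, as we now show.

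The distribution $q_{b+1}$ uses only $\hat L_{b-2},\hat L_{b-5},\dots$, so it is fixed by the conditioning. We may therefore draw the probes of batches $b$ and $b+1$ in advance, independently. Number them $1,\dots,J$ and $J+1,\dots,2J$, and call the whole collection $\Xi$.

Let $W=U_b\cup U_{b+1}$, and let $q^u$ be the base distribution in round $u$. Let $v_j$ be $e_{\xi_j}$ minus the base distribution of the batch of probe $j$. Put $\lambda_{j,u}=\lambda g(u-t_j)$ if $u$ lies in that batch, and $\lambda_{j,u}=0$ otherwise. Finally, let
$$X_j=\sum_{u\le(b+1)d}x_{u,t_j}(I_u)\in[0,1].$$
This equals $y_{t_j}$ whenever $t_j\in W$. For $u\in W$, write $e_{I_u}=\pi_u+(e_{I_u}-\pi_u)$ and substitute step 3. We obtain
$$X=a+AX+\nu,\tag{6}$$
where
$$a_j=\sum_{u\le(b-1)d}x_{u,t_j}(I_u)+\sum_{u\in W}\Big\langle q^u+\tfrac12\sum_lo_{l,u}v_l,\ x_{u,t_j}\Big\rangle,$$
$$A_{jl}=\sum_{u\in W}\lambda_{l,u}\langle v_l,x_{u,t_j}\rangle,\qquad\nu_j=\sum_{u\in W}\langle e_{I_u}-\pi_u,x_{u,t_j}\rangle.$$
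Here $a$ and $A$ are functions of $\Xi$, and $\mathbb E_b[\nu\mid\Xi]=0$. Moreover, $A_{jl}=0$ unless $t_l<t_j$, and $|A_{jl}|\le2\lambda\le1/(4J)$. Consequently,
$$\bar X:=\mathbb E_b[X\mid\Xi]=a+A\bar X=\sum_{m\ge0}A^ma.\tag{7}$$

**Lemma 5.2 (means).** *There is a scalar $c_b$ such that $\mathbb E_b\hat L_b(i)=c_b-R_b(i)\in[0,8d]$ for every $i$. For $u\in U_b$,*
$$\mathbb E_b\pi_u=q+2\eta\sum_tg(u-t)H\tilde r_t.$$

*Proof.* Fix $j\le J$ and condition on all probe times. The vectors $v_l$ are then independent and centred. Each $A_{l'l}$ is a linear function of $v_l$ alone. Each $a_l$ is a constant plus a sum of linear functions of the individual vectors $v_1,\dots,v_{2J}$.

For $m\ge1$, the entry $(A^ma)_j$ is a sum of products
$$A_{jl_1}A_{l_1l_2}\cdots A_{l_{m-1}l_m}\,a_{l_m},\qquad t_j>t_{l_1}>\dots>t_{l_m}.$$
The indices $j,l_1,\dots,l_m$ are distinct. Such a product therefore involves $\xi_j$ only through the $v_j$-term of $a_{l_m}$. That part of the product contains $v_{l_1}$ exactly once, so it has mean zero given $\xi_j$.

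By (7), the conditional mean of $X_j$ given $\xi_j$ is thus $\frac12\sum_uo_{j,u}x_{u,t_j}(\xi_j)$ plus a quantity that does not depend on $\xi_j$.

Now average over the other probe times. For $u\in U_b$ we have $u+S\subseteq W$, so each other probe of the batch claims $u$ with probability $s/(2d)$. A round claimed by $j$ is therefore owned by $j$ with probability $\kappa$. Hence
$$\mathbb E_b[y_{t_j}\mid t_j=t,\ \xi_j=i]=\frac\kappa2\,\tilde r_t(i)+(\text{a term independent of }i).\tag{8}$$

Each $t\in W$ receives $\rho$ probes of batch $b$ in expectation. Substituting (8) in step 4 gives $\mathbb E_b\hat L_b(i)=c_b-R_b(i)$. Since $y_t\in[0,1]$, this mean lies between $0$ and $2J/(\kappa\rho)\le8d$.

Equation (8) also gives $\mathbb E_b[y_{t_j}v_j\mid t_j=t]=\frac\kappa2H\tilde r_t$. Ownership depends only on the times, so $\mathbb E_b[o_{j,u}v_j]=0$. The second claim follows because $\lambda\rho\kappa/2=2\eta$. ∎

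**Lemma 5.3 (variance).** $\operatorname{Var}_b\hat L_b(i)\le C\,sd/q(i)$ *for every $i$.*

The proof applies the Efron–Stein inequality to (7). It is given in Appendix A.

**Lemma 5.4 (profit from reinforcement).**
$$\mathbb E_b\sum_{u\in U_b}\bar r_u(I_u)\ge\langle q,R_b\rangle+\eta\|R_b\|_q^2-9\eta dM^2.$$

*Proof.* For $t\in\mathbb Z$, put
$$P(t)=\sum_ug(u-t)\bar r_u,\qquad Z_k(t)=\sum_{u=t}^{t+k-1}\bar r_u,\qquad Q_k=\frac1k\sum_{t\in\mathbb Z}\|Z_k(t)\|_q^2.$$
By Lemma 5.2, the left side of the claim equals $\langle q,R_b\rangle+2\eta\Gamma$, where
$$\Gamma=\sum_{u\in U_b}\sum_{k\in S}\langle x_{u,u+k},P(u+k)\rangle_q.$$
Let $\Gamma_0$ be the same sum with $P(u)$ in place of $P(u+k)$. Two rounds $u,u'$ lie together in exactly $(k-|u-u'|)_+$ windows of length $k$. Hence
$$\Gamma_0=\sum_{u\le u'}g(u'-u)\langle\bar r_u,\bar r_{u'}\rangle_q\ge\frac12\sum_{u,u'}g(|u-u'|)\langle\bar r_u,\bar r_{u'}\rangle_q=\frac12\|R_b\|_q^2+\frac12\sum_{k\in S}\mu_kQ_k.$$

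Comparing the coefficients of each $\bar r_u$ shows that
$$P(t)-P(t+k)=\sum_{m\ge0}\big(g(m)-g(m-1)\big)Z_k(t+m).$$
The increments of $g$ have total absolute value at most $3$. The triangle inequality therefore gives $\sum_t\|P(t)-P(t+k)\|_q^2\le9kQ_k$. By Cauchy–Schwarz,
$$|\Gamma-\Gamma_0|\le\sum_{k\in S}3B(k)\sqrt{dkQ_k}=\sum_{k\in S}\mu_k\cdot3M\sqrt{dQ_k}\le\frac12\sum_{k\in S}\mu_kQ_k+\frac92dM^2.$$
Thus $\Gamma\ge\frac12\|R_b\|_q^2-\frac92dM^2$. ∎

Let $D_\Phi$ be the Bregman divergence of $\Phi$, and define
$$\mathrm{Stab}_b=\max_{p\in\Delta_K}\big\{\langle q_b-p,\hat L_b\rangle-D_\Phi(p,q_b)\big\}.$$

**Lemma 5.5 (stability).** $\mathbb E_b\,\mathrm{Stab}_b\le\eta\|R_b\|_q^2+C\gamma sd\sqrt K$.

This follows from Lemmas 5.2 and 5.3. The calculation is in Appendix A.

#### 5.2.2 Deriving the upper bound

If $T<d$, the regret is at most $T\le Cd\ln K$. So assume $T\ge d$. There are then at most $2T/d$ batches.

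We use the standard bound for follow-the-regularized-leader [12, Theorem 28.5]. For any loss vectors $\ell_1,\ell_2,\dots$, its iterates $p_1,p_2,\dots$ with regularizer $\Phi$ satisfy
$$\sum_m\langle p_m-e_i,\ell_m\rangle\le\Phi(e_i)-\min_{\Delta_K}\Phi+\sum_m\big(\langle p_m-p_{m+1},\ell_m\rangle-D_\Phi(p_{m+1},p_m)\big).$$
Apply this to each of the three residue classes of batches, and add the results:
$$\sum_b\langle q_b-e_i,\hat L_b\rangle\le\frac{6\ln K}\eta+\frac{6\sqrt K}\gamma+\sum_b\mathrm{Stab}_b.$$
Take expectations. The constants $c_b$ of Lemma 5.2 cancel, and Lemma 5.5 gives
$$\mathbb E\sum_b\Big(R_b(i)-\langle q_b,R_b\rangle-\eta\|R_b\|_{q_b}^2\Big)\le\frac{6\ln K}\eta+\frac{6\sqrt K}\gamma+C\gamma sT\sqrt K.$$

By Lemma 5.4, the agent earns the two subtracted terms in each batch, up to an error of $9\eta dM^2$. Groups outside $S$ add at most $T\,B(S^c)$ to the reward of arm $i$, and they add a nonnegative amount to the reward of the agent. Therefore
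$$\mathcal R_T\le T\,B(S^c)+\frac{6\ln K}\eta+18\eta TM^2+\frac{6\sqrt K}\gamma+C\gamma sT\sqrt K.$$
Substituting $\eta$ and $\gamma$ yields
$$\mathcal R_T\le T\,B(S^c)+C\Big(\sqrt{sKT}+M\sqrt{T\ln K}+d\ln K\Big).\tag{9}$$

**General $\phi$.** We may assume $T\ge\phi$, since otherwise the theorem is trivial. Keep one arm throughout each slot of $\phi$ rounds. At the start of a slot, feed the algorithm the total received since the previous slot's decision, divided by $2\phi$. The $k$-th group of a pull in slot $u$ is then reported at the start of slot $u+k$ or $u+k+1$.

The algorithm thus faces an instance with group length $1$, horizon $\lceil T/\phi\rceil\le2T/\phi$, and spread
$$B'(k)=\tfrac12\big(B(k)+B(k-1)\big).$$
Run it with $S'=S\cup(S+1)$. The new parameters satisfy $s'\le2s$, $d'=d+1$, $M'\le\sqrt2\,M$ and $B'(S'^c)\le B(S^c)$. Multiplying (9) by $2\phi$ gives
$$\mathcal R_T\le C\Big(T\,B(S^c)+\sqrt{\phi sKT}+M\sqrt{\phi T\ln K}+\phi d\ln K\Big).$$
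Finally, $\sqrt{\phi dT\ln K}\le T+\phi d\ln K$, which implies $M\sqrt{\phi T\ln K}\le\mathcal D+\phi d\ln K$. This proves Theorem 5.1. ∎

## 6 Conclusions

Under the conditions of Theorem 4.2, the β-spread property alone determines the order of the minimax regret, without stationarity, independence or attribution. The maximum delay in the bound $\sqrt{\tau_{\max}KT}$ combines two separate quantities. One is the number of significant groups, which multiplies $K$. The other is the time spent waiting, which multiplies only $\ln K$ and is measured by the half moment of the spread.

One regime remains open. If $B$ is not unimodal and $T<K\alpha\tau_{\max}$, Theorems 4.3 and 5.1 still hold, but they need not match. Our results also assume that $B$ is known and that the adversary is oblivious. It would be interesting to determine the cost of learning which groups are significant.

## A Proofs

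### Change of measure

The following is a standard Hellinger argument, included for completeness.

**Lemma A.1.** *Let $P$ and $Q$ be laws of a finite sequence. Suppose that its initial term has the same law under both, and that its later terms have conditional densities $p_t$ and $q_t$ given the past. Let $\mathsf h_t=1-\int\sqrt{p_tq_t}$. If $\sum_t\mathsf h_t\le\epsilon<1$ on an event $E$, then $Q(E)\ge P(E)-\sqrt{2\epsilon}$.*

*Proof.* Let $Q'$ use the kernel $q_t'=q_t$ while $\mathsf h_1+\dots+\mathsf h_t\le\epsilon$, and $q_t'=p_t$ afterwards. This rule depends only on the past, and $Q'(E)=Q(E)$. The defects $\mathsf h_t'$ between $p_t$ and $q_t'$ sum to at most $\epsilon$ on every path.

The kernels $\sqrt{p_tq_t'}/(1-\mathsf h_t')$ define a probability law. The Hellinger affinity $\int\sqrt{dP\,dQ'}$ is the expectation of $\prod_t(1-\mathsf h_t')$ under that law, so it is at least $1-\epsilon$. By Le Cam's inequality, the total variation distance between $P$ and $Q'$ is at most $\sqrt{1-(1-\epsilon)^2}\le\sqrt{2\epsilon}$. ∎

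### Lemma 5.3: Bounding the variance

*Proof.* Let $f_j=\mathbf 1\{\xi_j=i\}$ for $j\le J$, and $f_j=0$ for $j>J$. Put $N=\sum_jf_j$. Then
$$\hat L_b(i)=\frac{2\,(N-f^\top X)}{\kappa\rho\,q(i)},\qquad\operatorname{Var}_bN\le Jq(i).$$
By (5), $J/\rho^2=2d/\rho\le4sd$. It therefore suffices to prove that $\operatorname{Var}_b(f^\top X)\le CJq(i)$.

*A moment bound.* Let $\psi:\mathbb Z\to[0,1]$ be a fixed function with $\sigma=\sum_t\psi(t)\le2s$. Put
$$\Psi=\sum_j\psi(t_j),\qquad\Psi_f=\sum_jf_j\psi(t_j).$$
Both are sums of independent $[0,1]$-valued variables. Their means are at most $2\rho\sigma\le4$ and $\rho\sigma q(i)\le2$, respectively. Such a sum with mean $\mu$ has second moment at most $\mu+\mu^2$. Hence $\mathbb E_b\Psi^2\le10\rho\sigma$ and $\mathbb E_b\Psi_f^2\le3\rho\sigma q(i)$. Also, $N$ is independent of $\Psi$, and $\mathbb E_b(N/J)^2\le q(i)$. It follows that
$$\mathbb E_b\Big(\Psi_f+\frac NJ\Psi\Big)^2\le26\,\rho\sigma q(i).\tag{10}$$
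The same bound holds if one probe is omitted from all the sums.

*Randomness of the pulls.* By (6) and (7), $f^\top(X-\bar X)=\tilde f^\top\nu$, where $\tilde f^\top=f^\top\sum_{m\ge0}A^m$. For $m\ge1$, the entries of $A^m$ are at most $2^{1-m}/(4J)$ in absolute value. Hence $|\tilde f_j|\le f_j+N/J$.

Given $\Xi$, the variable $\tilde f^\top\nu$ is a sum of martingale differences indexed by $u\in W$. The difference at $u$ has absolute value at most $\sum_j|\tilde f_j|B(t_j-u)$. Applying (10) with $\psi=B(\cdot-u)$ gives
$$\mathbb E_b\operatorname{Var}_b(f^\top X\mid\Xi)\le2d\cdot26\rho\,q(i)=26Jq(i).\tag{11}$$

*Randomness of the probes.* Replace probe $l$ by an independent copy, and mark the resulting quantities with a prime. Ownership, or the arm of the owner, can change only in the set
$$U=(t_l-S)\cup(t_l'-S),$$
which has at most $2s$ elements. Put $\psi(t)=\sum_{u\in U}B(t-u)$. Then $\psi$ takes values in $[0,1]$, and $\sigma\le2s$. In this paragraph and the next, $N$, $\Psi$ and $\Psi_f$ omit probe $l$.

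For $j\ne l$ we have $|a_j-a_j'|\le\psi(t_j)$. The matrix $A$ changes only in row $l$ and column $l$. Since all entries of $\bar X$ and $\bar X'$ lie in $[0,1]$, equation (7) shows that $\delta_j=|\bar X_j-\bar X_j'|$ satisfies
$$\delta_j\le\psi(t_j)+\frac1{4J}\Big(2+\sum_{j'\ne l}\delta_{j'}\Big)\qquad(j\ne l).$$
Summing over $j\ne l$ gives $\sum_{j\ne l}\delta_j\le2\Psi+2$. Substituting this back gives $\delta_j\le\psi(t_j)+(1+\Psi)/J$. Therefore
$$|f^\top\bar X-f'^\top\bar X'|\le f_l+f_l'+\frac NJ+\Big(\Psi_f+\frac NJ\Psi\Big).$$
By (10), applied conditionally on $t_l$ and $t_l'$, the right side has second moment at most $Cq(i)$.

The Efron–Stein inequality [3, Theorem 3.1] bounds the variance of a function of independent variables by half the sum of its expected squared changes when one variable is resampled. There are $2J$ probes, so $\operatorname{Var}_b(f^\top\bar X)\le CJq(i)$. Adding (11) completes the proof. ∎

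### Lemma 5.5: Bounding the stability

*Proof.* Write $q_i=q(i)$ and $\epsilon=\hat L_b-\mathbb E_b\hat L_b$. Since $\hat L_b\ge0$, Lemma 5.2 gives $\epsilon_i\ge-8d$. For $p\in\Delta_K$, it also gives
$$\langle q-p,\hat L_b\rangle=\langle p-q,R_b\rangle+\langle q-p,\epsilon\rangle.$$
Split the divergence as
$$D_\Phi(p,q)=\frac1\eta\mathrm{KL}(p\|q)+\sum_i\Big[\frac1\eta\Big(p_i\ln\frac{p_i}{q_i}-p_i+q_i\Big)+\frac{(\sqrt{p_i}-\sqrt{q_i})^2}{\gamma\sqrt{q_i}}\Big].$$
Both terms in each bracket are nonnegative.

For the mean part, use $R_b\in[0,d]^K$, $\eta d\le1$, and $e^z\le1+z+z^2$ for $z\le1$:
$$\max_{p\in\Delta_K}\Big\{\langle p-q,R_b\rangle-\frac1\eta\mathrm{KL}(p\|q)\Big\}=\frac1\eta\ln\sum_iq_ie^{\eta(R_b(i)-\langle q,R_b\rangle)}\le\eta\|R_b\|_q^2.$$

For the noise part, maximize $(q_i-p_i)\epsilon_i$ minus the $i$-th bracket over all $p_i\ge0$. There are two cases.

* If $\gamma\sqrt{q_i}\ge\eta$, keep only the first term of the bracket. As $\eta\epsilon_i\ge-1$, the maximum is at most
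$$\frac{q_i}\eta\big(e^{-\eta\epsilon_i}-1+\eta\epsilon_i\big)\le\eta q_i\epsilon_i^2\le\gamma q_i^{3/2}\epsilon_i^2.$$
* If $\gamma\sqrt{q_i}<\eta$, keep only the second term and write $p_i=q_i(1+z)^2$. As $\gamma\sqrt{q_i}\,\epsilon_i\ge-8\eta d\ge-1/2$, the maximum is at most
$$\max_{z\in\mathbb R}\Big\{-q_i\epsilon_i(2z+z^2)-\frac{\sqrt{q_i}}\gamma z^2\Big\}=\frac{\gamma q_i^{3/2}\epsilon_i^2}{1+\gamma\sqrt{q_i}\,\epsilon_i}\le2\gamma q_i^{3/2}\epsilon_i^2.$$

Thus $\mathrm{Stab}_b\le\eta\|R_b\|_q^2+2\gamma\sum_iq_i^{3/2}\epsilon_i^2$. By Lemma 5.3, the last term has conditional expectation at most $C\gamma sd\sum_i\sqrt{q_i}\le C\gamma sd\sqrt K$. ∎
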